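\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Zero-error trace reconstruction for random strings:\\ a threshold at deletion probability $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trace of a string $\x\in\{0,1\}^n$ is obtained by deleting each bit independently with a fixed probability $q\in(0,1)$. Holden, Pemantle, Peres, and Zhai showed that $n^{o(1)}$ traces suffice to recover a uniformly random $\x$ if a small probability of error is allowed. We study algorithms that may decline to answer but are never wrong on any input. Such an algorithm has to wait until $\x$ is the only string of length $n$ that contains all the traces.

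For uniformly random $\x$, we prove that with high probability this takes polynomially many traces if $q<1/3$ and exponentially many if $q>1/3$. For every $q$ it takes at least $n^{\log_2(1/(1-q))-o(1)}$ traces, and this exponent is asymptotically sharp as $q\to0$. As $q$ decreases to $1/3$, the exponential rate is asymptotic to $\frac{81}{44}(q-\frac13)^2$. For rational $q<1/3$ we also give a zero-error algorithm that runs in polynomial time.
\end{abstract}

\section{Introduction}

A statistical estimate usually carries a small chance of being wrong. In some problems enough data removes this chance altogether, because only one value of the parameter remains consistent with the observations. We ask how much data this takes in trace reconstruction.

Fix $q\in(0,1)$ and let $p=1-q$. The {\bf deletion channel} removes each bit of a string $\x\in\{0,1\}^n$ independently with probability $q$. The string of remaining bits is called a {\bf trace}. Holden, Pemantle, Peres, and Zhai \cite{HPPZ} proved that for every $q$, a uniformly random $\x$ can be recovered with probability $1-o(1)$ from $\exp(O(\log^{1/3}n))$ independent traces, in time $n^{1+o(1)}$. Their algorithm may return a wrong string without warning.

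A {\bf zero-error algorithm} may answer ``don't know'', but it never returns a wrong string, whatever the input. The number of traces it needs is at least
\[
T:=\min\left\{N:\ \parbox{20em}{\centering $\x$ is the only string of length $n$ that has each of the first $N$ traces as a subsequence}\right\},
\]
and an exhaustive search attains this number. Equivalently, $T$ is the number of traces after which $\x$ is their unique shortest common supersequence.

A footnote in \cite{HPPZ} points out that for $q>1/2$, an unrelated random string is likely to contain any subexponential collection of traces. Thus $T$ is exponential in that range. For $q<1/2$ an unrelated random string is unlikely to contain even one trace, which might suggest that the threshold is $1/2$. Our main result places it at $1/3$. It also shows that the subpolynomial bound of \cite{HPPZ} has no zero-error version for any $q$. Write
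\[
\gamma(q):=\log_2\frac1{1-q}.
\]

\begin{theorem}\label{thm:main}
Fix $q\in(0,1)$, and let $\x\in\{0,1\}^n$ be uniformly random. Each of the following bounds holds with probability $1-o(1)$ as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $q<1/3$, then $T\le n^C$ for a constant $C=C(q)$.
\item[(ii)] If $q>1/3$, then $T\ge\exp\big((q-\frac13)^2n\big)$.
\item[(iii)] For every $q$, we have $T\ge n^{\gamma(q)-o(1)}$.
\end{enumerate}
For rational $q<1/3$ there is a randomized zero-error algorithm that runs in polynomial time and outputs $\x$ with probability $1-o(1)$.
\end{theorem}

The lower bounds come from two explicit strings that are hard to rule out. For (ii) it is the alternating string $0101\cdots$, and for (iii) it is $\x$ with a long run shortened by one. These two bounds have short proofs. Most of the paper is spent showing that no other string changes the picture, even one designed with full knowledge of $\x$ and the traces. Our second theorem says that each of the two examples is asymptotically the worst in its own regime.

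\begin{theorem}\label{thm:sharp}
For every $\eta>0$ there is $\tau_0>0$ such that, for fixed $q$ and uniformly random $\x$, the following hold with probability $1-o(1)$ as $n\to\infty$.
\begin{enumerate}
\item[(i)] If $0<q<\tau_0$, then $T\le n^{(1+\eta)\gamma(q)}$.
\item[(ii)] If $1/3<q<1/3+\tau_0$, then
\[
\Big(\frac{81}{44}-\eta\Big)\Big(q-\frac13\Big)^2n\ \le\ \log T\ \le\ \Big(\frac{81}{44}+\eta\Big)\Big(q-\frac13\Big)^2n .
\]
\end{enumerate}
\end{theorem}

Further deletions can only enlarge the set of common supersequences, so $T$ is stochastically increasing in $q$. Theorem \ref{thm:sharp}(ii) therefore gives $T=e^{o(n)}$ with high probability at $q=1/3$. We do not know whether $T$ is polynomial there, and we do not determine the exact exponent for any fixed $q<1/3$. The channel of \cite{HPPZ} also allows random insertions. When insertions and deletions both occur, every output is possible from every input, so a zero-error algorithm can never answer. We consider deletions only.

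Section \ref{sec:related} reviews earlier work, Section \ref{sec:problem} sets up the problem, and Section \ref{sec:outline} sketches the argument. Notation is collected in Section \ref{sec:notation}. Sections \ref{sec:alt} to \ref{sec:cert} build a certificate of uniqueness, and the two theorems are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\section{Related work}\label{sec:related}

Reconstruction with certainty goes back to Levenshtein \cite{Lev}. He showed that the largest number of subsequences of length $n-t$ shared by two distinct binary strings of length $n$ is $2\sum_{i<t}\binom{n-t-1}{i}$, which is exponential when $t=qn$. In his problem the string and its subsequences are chosen adversarially, while in ours both are random. Decoders that may decline but never err are classical in information theory \cite{For}. Shortest common supersequences of traces have been used in decoders for DNA storage \cite{SYSY}. We are not aware of an earlier subexponential upper bound on $T$ for any fixed $q>0$.

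The problem with a small error probability was studied by Batu, Kannan, Khanna, and McGregor \cite{BKKM}. For random strings, Holenstein, Mitzenmacher, Panigrahy, and Wieder \cite{HMPW} obtained a polynomial bound for small $q$, and Peres and Zhai \cite{PZ} obtained a subpolynomial bound for $q<1/2$. The bound of \cite{HPPZ} for all $q$ was improved to $\exp(\widetilde O(\log^{1/5}n))$ by Rubinstein \cite{Rub}. Polylogarithmic lower bounds were proved in \cite{MPV,HL,Cha}. For worst-case strings, Burudgunte, Valiant, and Wang \cite{BVW} recently proved a quasipolynomial upper bound. Preprints by OpenAI give a quasipolynomial-time algorithm \cite{OAIa} and a lower bound of $n^{\Omega(\log\log n)}$ \cite{OAIb}. By Theorem \ref{thm:main}, for $q>1/3$ certainty about a typical string costs exponentially more than high confidence about the worst string.

Some of our tools are adapted from earlier work. The alternating string is known to have the most subsequences \cite{CH}, and it is an asymptotically optimal supersequence for many independent random strings \cite{JL}. Greedy matching against a random string was analyzed in \cite{DG,Mit,PZ}. Lemma \ref{lem:regular} is a variant of those arguments, and related estimates on approximate repeats appear in \cite{HMPW,GMR}. Waiting for a trace that retains a whole window of logarithmic length is the anchoring idea of \cite{HMPW}.

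\section{The zero-error reconstruction problem}\label{sec:problem}

Write $u\preceq v$, and say that $v$ {\bf contains} $u$, if $u$ is a subsequence of $v$. For $R\subseteq[n]=\{1,\dots,n\}$, let $\x(R)$ be the subsequence of $\x$ indexed by $R$. A trace is $\x(S)$, where the {\bf retention set} $S$ includes each index independently with probability $p$. We write $\P_\x$ for probabilities with $\x$ fixed, and $\P$ when $\x$ is uniform.

An algorithm is given $n$, $q$, and independent traces. Every subsequence of a string is a trace of it with positive probability. Hence a zero-error algorithm cannot answer while two strings of length $n$ contain all the traces. A common supersequence of length less than $n$ extends to at least two of length $n$, which explains the second description of $T$ in the introduction.

\subsubsection*{Reduction to competitors}

Call $\y\in\{0,1\}^n$ a {\bf competitor} of $\x$ if $\y\ne\x$ and the two strings agree in their first $\lceil n^{1/3}\rceil$ and last $\lceil n^{1/3}\rceil$ positions. For our upper bounds it is enough to rule out competitors.

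Indeed, attach independent uniform strings, of lengths between $\sqrt n$ and $2\sqrt n$, to the two ends of $\x$. Attach independent traces of these pads to each trace. This gives an instance of the same problem with length $n+O(\sqrt n)$, and we can make the new length divisible by any fixed integer. If $\y\ne\x$ contains the original traces, then $\y$ with the same pads is a competitor that contains the new traces.

\section{Outline of proof}\label{sec:outline}

Read a candidate $\y$ from left to right and embed a trace in it greedily. A pointer records how far along $\x$ the embedded part of the trace extends. The string $\y$ contains the trace exactly when the pointer reaches $n$, so the pointer needs an average speed of at least $1$.

\subsection{Fast positions}

The alternating string uses $3/2$ letters on average for each letter of a trace. It therefore moves the pointer at speed $2/(3p)$, which exceeds $1$ exactly when $q>1/3$. No word chosen independently of $\x$ does better.

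A word chosen with knowledge of $\x$ can be faster. However, a word of length $\ell$ carries only $\ell$ bits. For $q<1/3$ and $\ell$ a large multiple of $\log n$, it can be fast on only a bounded number of windows of $\x$.

\subsection{Many pointers}

We follow $k$ pointers at once, where $k$ is a large constant. The $j$th belongs to a trace that fully retains up to $j-1$ windows of our choice, each of length $O(\log n)$. A sample of polynomial size has such traces for every choice of windows.

Suppose a piece of $\y$ is not essentially a copy of a piece of $\x$. Then it is slow on any fully retained window, so each pointer can be held back by retaining a window that starts at the pointer ahead of it. It is also slow for pointers outside its few fast windows. Together these facts show that the average of the $k$ pointers loses ground. On a stretch where $\y$ does copy $\x$, with a few insertions, a pointer gains only a boundary term, however long the stretch is. We choose the scales so that the losses dominate.

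\subsection{The two asymptotic regimes}

For $q$ slightly above $1/3$, we tilt the retention set, given $\x$, until the alternating string becomes too slow. We then apply the same argument to the tilted traces. The relative entropy of the tilt gives the constant $81/44$. For small $q$, we follow only the foremost and hindmost pointers of the sample, and we show that it is enough to retain windows slightly longer than $\log_2n$.

\section{Notation for embeddings and retention sets}\label{sec:notation}

Logarithms are natural unless a base is shown. Intervals consist of integers, and $n$ is assumed to be large. We use the scales
\begin{equation}\label{eq:scales}
\eps=10^{-4},\qquad M=\lceil20000\log n\rceil,\qquad D=M/\eps,\qquad \theta=10D,\qquad b=\beta\theta,
\end{equation}
where $\beta\ge6/\eps$ is an integer constant chosen later.

For a word $v$, a set $R\subseteq[n]$, and $0\le t\le n$, define the {\bf reach}
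\[
\rho^R_v(t):=\max\{u\in[t,n]:\ \x(R\cap(t,u])\preceq v\}.
\]
It is nondecreasing in $t$ and nonincreasing in $R$. It satisfies $\rho^R_{vv'}=\rho^R_{v'}\circ\rho^R_v$, and $\x(R)\preceq\y$ if and only if $\rho^R_\y(0)=n$. The {\bf deficit} of $v$ is
\[
\df(v):=|v|-\max\{|I|:\ I\subseteq[n]\text{ an interval},\ \x(I)\preceq v\}.
\]

The shortest alternating word that contains $u$ has length
\[
\alt(u):=|u|+\#\{i:u_i=u_{i+1}\}.
\]
Inserting one letter changes $\alt$ by at most $2$, and
\begin{equation}\label{eq:additive}
\alt(u)+\alt(u')\le\alt(uu')\le\alt(u)+\alt(u')+1.
\end{equation}

We will need retention sets whose law depends on $\x$. Fix an integer $B$ dividing $n$, and cut $[n]$ into intervals of length $B$, called {\bf cells}. Let $P$ be the law of a subset of $[B]$ that includes each element independently with probability $p$. A {\bf cell law} assigns to each $w\in\{0,1\}^B$ a probability measure $Q_w$ of full support on the subsets of $[B]$. It does not depend on $n$.

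Under $\Q_\x$, the set $S$ is sampled independently in each cell, using $Q_w$ where $\x$ reads $w$. We write $\Q$ for the joint law when $\x$ is uniform. Put
\[
m:=\frac1{B2^B}\sum_{w,A}Q_w(A)\alt(w(A)),\qquad
\chi:=\frac1B\max_w\,\log\sum_A\frac{Q_w(A)^2}{P(A)}.
\]
If $J$ is an interval and $E$ is an event determined by $\x$ and $S\cap J$, then Cauchy--Schwarz, applied to the likelihood ratio of the cells meeting $J$, gives
\begin{equation}\label{eq:change}
\Q(E)^2\le\P(E)\,e^{\chi(|J|+2B)}.
\end{equation}

\begin{definition}
A cell law is {\bf suitable} if $p\ge0.65$, $\chi\le1/1600$, and $m>1+11\chi$.
\end{definition}

For $q<1/3$ the deletion channel itself, $Q_w=P$, is suitable when $B$ is large. In that case $\chi=0$ and $m\ge3p/2-1/(2B)$.

\section{Comparison with the alternating string}\label{sec:alt}

Our first lemma says that no fixed word is likely to embed a random word much more efficiently than the alternating string does.

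\begin{lemma}\label{lem:alt}
Let $v$ be a word, and let $u$ be a uniformly random word of any fixed length. For every $d>0$,
\[
\P\big(u\preceq v,\ \alt(u)\ge|v|+d\big)\le2e^{-d/11}.
\]
\end{lemma}

\begin{proof}
We may assume that $u$ is nonempty. Extend $v$ by an infinite alternating tail, and let $s_1<s_2<\cdots$ be the positions used by the greedy embedding of $u$. Call $s$ \emph{double} if $v_s=v_{s+1}$. Set $h(s)=1.02$ if $s$ is double, $h(s)=0.98$ if $s+1$ is double and $s$ is not, and $h(s)=1$ otherwise. We claim that
\[
Z_i:=1.1^{\,\alt(u_1\cdots u_i)-s_i}\,h(s_i)
\]
is a supermartingale.

Suppose $s_i=s$. The next letter raises $\alt$ by $2$ if it equals $v_s$, and by $1$ otherwise. The table bounds the sum of $h(s)Z_{i+1}/Z_i$ over these two equally likely outcomes.
\[
\begin{array}{cc|l|c}
s\text{ double}&s+1\text{ double}&\text{bound on the sum}&2h(s)\\ \hline
\text{no}&\text{no}&h(s+1)+h(s+2)\le2&2\\
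\text{no}&\text{yes}&1.02\,(1+1.1^{-1})<1.95&1.96\\
\text{yes}&\text{no}&1.1+1.02\cdot1.1^{-1}<2.03&2.04\\
\text{yes}&\text{yes}&1.02\,(1.1+1.1^{-2})<1.97&2.04
\end{array}
\]
In the first row we used that $h(s+2)=1.02$ forces $h(s+1)=0.98$. This proves the claim.

Now $Z_1\le1.02$, while $Z_{|u|}\ge0.98\cdot1.1^d$ on the event in the lemma. Markov's inequality and $\log1.1>1/11$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:slow}
For a suitable cell law there are a rational $\delta\in(0,1)$ and constants $c,\ell_0>0$ such that, for every word $v$ of length $\ell\ge\ell_0$ and every $t$,
\[
\Q\big(\rho^S_v(t)\ge t+(1-\delta)\ell\big)\le e^{-c\ell}.
\]
\end{lemma}

\begin{proof}
Choose $d>11\chi$ and $\delta$ with $(1-\delta)m>1+d$. The event says that $J=(t,t+\lceil(1-\delta)\ell\rceil]$ lies in $[n]$ and that $u:=\x(S\cap J)\preceq v$.

By \eqref{eq:additive}, $\alt(u)$ is at least the sum of the contributions of the cells inside $J$. Under $\Q$ these are bounded and i.i.d.\ with mean $mB$. So $\Q(\alt(u)<(1+d)\ell)$ is exponentially small by Hoeffding's inequality. Under $\P$ the word $u$ is uniform given its length. Lemma \ref{lem:alt} and \eqref{eq:change} therefore give
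\[
\Q\big(u\preceq v,\ \alt(u)\ge(1+d)\ell\big)^2\le2e^{-d\ell/11+\chi(\ell+2B)},
\]
which is also exponentially small.
\end{proof}

Given a suitable cell law, we fix $\beta$ in \eqref{eq:scales} so large that $\delta b\ge\theta$ and $cb\ge8\log n$.

\begin{definition}
Let $b\le|v|\le4b$ and $0\le t<n$. A set $R$ is {\bf quick} at $(v,t)$ if $\rho^R_v(t)\ge t+(1-\delta)|v|$. The position $t$ is {\bf fast} for $v$ if
\[
\Q_\x\big(S\text{ is quick at }(v,t)\big)>n^{-3}.
\]
Integers $t\ge n$ are never fast.
\end{definition}

\begin{lemma}\label{lem:fast}
For a suitable cell law there is an integer $k$, independent of $n$, such that with probability $1-o(1)$ over $\x$, every word $v$ with $b\le|v|\le4b$ has at most $kM$ fast positions.
\end{lemma}

\begin{proof}
Fix $v$ of length $\ell$. By Lemma \ref{lem:slow} and Markov's inequality, a given $t$ is fast with probability at most $n^3e^{-c\ell}$. This event depends only on the letters of $\x$ in cells meeting $(t,t+\ell]$. The events are thus independent for positions that are pairwise at least $2\ell$ apart.

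Let $K=\lceil2/c\rceil$. The probability that $v$ has $K$ fast positions separated in this way is at most $(n^4e^{-c\ell})^K\le e^{-\ell}$. Since $\sum_{\ell\ge b}2^\ell e^{-\ell}=o(1)$, with high probability this happens for no $v$. Each $v$ then has at most $4K\ell\le16Kb$ fast positions. Take $k=16Kb/M$, which is a constant by \eqref{eq:scales}.
\end{proof}

\section{The ``regular'' retention sets}\label{sec:regular}

A {\bf self-match} of $\x$ is a strictly increasing map $\phi$ from a subset of $[n]$ into $[n]$ such that $x_{\phi(i)}=x_i$ and $\phi(i)\ne i$ for every $i$ in its domain. We will bound the probability of self-matches with the following observation.

\begin{quote}
$(*)$ Let $f$ be a nondecreasing map from a subset of $[n]$ into $[n]$ with no fixed point. Then the sums $x_j+x_{f(j)}$ modulo $2$ are independent fair bits.
\end{quote}
To see this, draw an edge from each $j$ to $f(j)$. Every vertex has at most one outgoing edge, so any cycle, including a double edge, is a periodic orbit of $f$. A nondecreasing map has no periodic points other than fixed points. Hence the graph is a forest, and the sums are linearly independent.

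\begin{definition}
A set $R\subseteq[n]$ is {\bf regular} for $\x$ if the following holds for every integer $\ell\ge M$ and all intervals $I,J\subseteq[n]$ with $|I|\le\ell$ and $|J|\ge0.9\ell$. No set obtained by removing at most $\eps\ell$ elements from $R\cap J$ is the domain of a self-match with values in $I$.
\end{definition}

Supersets of regular sets are regular. In particular, $[n]$ is regular as soon as some set is.

\begin{lemma}\label{lem:regular}
For a suitable cell law, $\Q(S\text{ is not regular})=O(n^{-3})$.
\end{lemma}

\begin{proof}
Fix $\ell,I,J$. By shrinking $J$, we may assume $|J|=\lceil0.9\ell\rceil$. We first work under $\P$. Since $\E|S\cap J|\ge0.585\ell$, we have $|S\cap J|\ge0.56\ell$ except with probability $e^{-\ell/800}$. Condition on such an $S$. There are at most $(e/\eps)^{\eps\ell}\le e^{\ell/800}$ possible domains $R'$, and each has at least $0.55\ell$ elements.

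Fix $R'$ and scan the elements $j\in I$ in increasing order. At step $j$, let $i$ be the least unmatched element of $R'$. If $i\ne j$, compare $x_i$ with $x_j$, and match $i$ to $j$ if they agree. If a self-match $\phi:R'\to I$ exists, then by induction each $i$ is matched no later than step $\phi(i)$.

By $(*)$, each comparison succeeds with conditional probability $1/2$ given the earlier ones. So the scan matches all of $R'$ with probability at most
\[
\P\big(\mathrm{Bin}(\ell,\tfrac12)\ge0.55\ell\big)\le e^{-\ell/200}.
\]
Thus regularity fails at $(\ell,I,J)$ with $\P$-probability at most $2e^{-\ell/800}$. By \eqref{eq:change}, the $\Q$-probability is $O(e^{-\ell/3200})$. Now sum over $\ell\ge M$ and at most $n^3$ pairs $(I,J)$ for each $\ell$.
\end{proof}

\subsection{Paths and tracks}

The rest of this section is deterministic. An {\bf $R$-path} in a word $v$ consists of an interval $J\subseteq[n]$ and a strictly increasing map $\phi$ from $R\cap J$ to the positions of $v$, with $v_{\phi(i)}=x_i$. Its {\bf span} is $|J|$. Positions of $v$ outside the image are {\bf free}. Two paths {\bf meet} at a position if they send the same index to it.

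A {\bf track} is an $[n]$-path. The least number of free positions of a track in $v$ is $\df(v)$. The restriction of a track to an interval of positions is again a track.

\begin{lemma}\label{lem:meet}
Let $R$ be regular, let $R'\subseteq[n]$ be arbitrary, and let $\ell\ge M$ be an integer. In any word, an $R$-path of span at least $0.9\ell$ meets every $R'$-path that has span at most $\ell$ and at most $\eps\ell$ free positions.
\end{lemma}

\begin{proof}
Discard the indices that the first path sends to free positions of the second. Compose what remains of the first map with the inverse of the second. If the paths do not meet, the result is a self-match forbidden by regularity.
\end{proof}

\subsection{Stretches without breaks}

Cut $\y\in\{0,1\}^n$ into consecutive {\bf blocks} with lengths between $b$ and $2b$. A {\bf break} is a pair of adjacent blocks whose concatenation has deficit at least $\theta$.

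\begin{lemma}\label{lem:stretch}
Let $R$ be regular, and let $W$ be a concatenation of consecutive blocks that includes no break.
\begin{enumerate}
\item[(a)] If the first and last blocks of $W$ have deficit less than $M$, then every $R$-path in $W$ has span at most $|W|+2D$.
\item[(b)] Let $\Delta\ge0$. If every $R$-path in a word of any length $s\le2b$ has span at most $s+\Delta$, then every $R$-path in $W$ has span at most $|W|+2\Delta$.
\end{enumerate}
Moreover, if a regular set exists, then every competitor has a break.
\end{lemma}

\begin{proof}
Let $V_1,\dots,V_r$ be the blocks of $W$, and suppose first that $r\ge2$. Choose a track with fewer than $\theta$ free positions in each of the words
\[
V_1,\quad V_1V_2,\quad V_2V_3,\quad\dots,\quad V_{r-1}V_r,\quad V_r .
\]
The tracks in $V_1$ and $V_r$ may be any with this property, and they exist by restriction. Each block is covered by two of the chosen tracks. By Lemma \ref{lem:meet} with $\ell=b/2$, these two meet within any $b/2$ consecutive positions of the block.

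Switch from each track to the next at a meeting point. In $V_1$ use a meeting point among the last $b/2$ positions, and in $V_r$ use one among the first $b/2$. This gives a track $\pi$ in $W$ with at most $2\theta$ free positions in each block. It agrees with the chosen end tracks on the first and last $b/2$ positions of $W$. A prefix or suffix of length $s\ge b/2$ intersects at most $3s/b$ blocks, so it has at most $6\theta s/b\le\eps s$ free positions.

Suppose a competitor $\y$ had no break. Take $W=\y$, and use the identity maps as end tracks. Then $\pi$ sends $1$ to $1$ and $n$ to $n$, so $\x\preceq\y$. This contradicts $\y\ne\x$ and proves the last assertion.

For (a), choose end tracks with fewer than $M=\eps D$ free positions. If $r=1$, let $\pi$ be one such track. Every prefix or suffix of length $s\ge D$ then has at most $\eps s$ free positions. For (b) we may assume $r\ge2$, as the case $r=1$ is part of the hypothesis. Put $E=D$ in case (a) and $E=\Delta$ in case (b).

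We claim that an $R$-path which lies in a prefix or suffix of length $s$ and does not meet $\pi$ has span at most $s+E$. In case (a), apply Lemma \ref{lem:meet} in the prefix or suffix of length $\ell=\max(s,D)$. In case (b), apply it with $\ell=s$ if $s\ge b/2$, and use the hypothesis otherwise.

Now take any $R$-path in $W$, with interval $J$. If it does not meet $\pi$, the claim applies to all of $W$. Otherwise, let its first and last meetings send $i_1$ to $s_1$ and $i_2$ to $s_2$. Since $\pi$ is a track, $i_2-i_1\le s_2-s_1$. By the claim, $J$ has at most $s_1-1+E$ elements below $i_1$ and at most $|W|-s_2+E$ elements above $i_2$. Hence $|J|\le|W|+2E$.
\end{proof}

\section{Certificates of uniqueness}\label{sec:cert}

Fix a suitable cell law, and let $k$ be as in Lemma \ref{lem:fast}. A {\bf window} is an interval of length at most $5b$ that is a union of cells. Let $\cF$ be the family of unions of at most $k$ windows, including the empty set. Note that $|\cF|$ is polynomial in $n$, as is the number of words of length at most $4b$.

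\begin{definition}
A list of sets $R_1,\dots,R_N\subseteq[n]$ {\bf certifies} $\x$ if the following hold.
\begin{enumerate}
\item[(C1)] Every word $v$ with $b\le|v|\le4b$ has at most $kM$ fast positions.
\item[(C2)] For every $F\in\cF$, the list has at least one regular member containing $F$. Moreover, whenever $b\le|v|\le4b$ and $t<n$ is not fast for $v$, the fraction of these members that are quick at $(v,t)$ is less than $n^{-2}$.
\end{enumerate}
\end{definition}

The next proposition is the core of the upper bound. It holds for every string $\x$.

\begin{proposition}\label{prop:sound}
If $R_1,\dots,R_N$ certify $\x$, then no competitor contains all of $\x(R_1),\dots,\x(R_N)$.
\end{proposition}

\begin{proof}
Let $\y$ be a competitor. Choose a maximal family of disjoint breaks, and let $r$ be its size. By Lemma \ref{lem:stretch}, $r\ge1$. The other blocks form at most $r+1$ stretches without breaks. From both ends of each stretch, peel off blocks of deficit at least $M$ for as long as possible. This divides $\y$ into pieces of three kinds:
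\begin{itemize}
\item $r$ breaks, each of deficit at least $\theta$;
\item peeled blocks, each of deficit at least $M$;
\item at most $r+1$ \emph{cores}, to which Lemma \ref{lem:stretch}(a) applies.
\end{itemize}

Consider the pairs $(v,t)$ where $v$ is a piece of one of the first two kinds and $t<n$ is not fast for $v$. There are at most $n^2$ of them. Call a set \emph{admissible} if it is regular and is quick at none of these pairs. By (C2), every $F\in\cF$ is contained in an admissible member of the list.

We process the pieces from left to right. We maintain integers $z_1\ge\dots\ge z_k\ge0$ and sets $F_1,\dots,F_k$, where $F_j$ is a union of at most $j-1$ windows. If $\y'$ is the prefix processed so far, they will satisfy
\begin{equation}\label{eq:invariant}
\rho^R_{\y'}(0)\le z_j\qquad\text{for every admissible }R\supseteq F_j .
\end{equation}
Initially $z_j=0$ and $F_j=\emptyset$. For a core $W$, add $|W|+2D$ to every $z_j$ and keep the sets. By Lemma \ref{lem:stretch}(a), this preserves \eqref{eq:invariant}.

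Now let the next piece $v$, of length $\ell$, be a break or a peeled block. Put $d=\theta$ or $d=M$ respectively, so that $\df(v)\ge d$ and $\delta\ell\ge d$. Let $\psi(z)$ be the least integer $t\ge z$ that is not fast for $v$. With $z_0=\infty$, define
\[
t_j:=\min\{\psi(z_j),z_{j-1}\},\qquad z_j':=t_j+\ell-d .
\]
Since $z_j\le t_j\le z_{j-1}$, the new numbers are again ordered. We define the new sets and check \eqref{eq:invariant} in three cases.
\begin{itemize}
\item If $t_j\ge n$, take $F_j'=F_j$. The bound is trivial because a reach is at most $n$.
\item If $t_j=\psi(z_j)<n$, take $F_j'=F_j$. An admissible $R$ is not quick at $(v,t_j)$, so $\rho_v^R(t_j)\le t_j+\ell-d$.
\item Otherwise $t_j=z_{j-1}<n$. Let $F_j'$ be the union of $F_{j-1}$ and a window containing $(t_j,t_j+\ell]\cap[n]$. For $R\supseteq F_j'$, the inequality $\df(v)\ge d$ gives $\rho^R_v(t_j)\le t_j+\ell-d$.
\end{itemize}
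In the last two cases every admissible $R\supseteq F_j'$ has $\rho^R_{\y'}(0)\le t_j$, so \eqref{eq:invariant} is preserved.

The intervals $[z_j,t_j)$ are disjoint and consist of fast positions. By (C1), $\sum_j(t_j-z_j)\le kM$. The average of $z_1,\dots,z_k$ therefore increases by at most $\ell-d+M$ in this step.

After all pieces are processed, the average is at most
\[
n-r(\theta-M)+2D(r+1)\le n-5Dr<n .
\]
So $z_k<n$. By \eqref{eq:invariant}, an admissible member $R_i\supseteq F_k$ satisfies $\x(R_i)\not\preceq\y$.
\end{proof}

\begin{proposition}\label{prop:complete}
For a suitable cell law there is a constant $C$ with the following property. If $\x$ is uniform and $N=n^C$, then $N$ independent samples from $\Q_\x$ certify $\x$ with probability $1-o(1)$.
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:fast} and \ref{lem:regular}, we may fix $\x$ such that (C1) holds and $\Q_\x(S\text{ is regular})\ge1/2$. Each $F\in\cF$ consists of $O(\log n)$ cells, and the measures $Q_w$ have full support. We can therefore choose an integer $C$ such that
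\[
\nu_F:=N\,\Q_\x(S\supseteq F)\ge n^4\qquad\text{for all }F\in\cF .
\]

Cells are independent, so the law of $S$ conditioned on $S\supseteq F$ is the law of $S\cup F$. Enlarging a set preserves regularity and cannot make it quick. Hence the number of regular samples containing $F$ is binomial with mean at least $\nu_F/2$. If $t$ is not fast for $v$, the number of samples that contain $F$ and are quick at $(v,t)$ is binomial with mean at most $\nu_Fn^{-3}$.

By Chernoff bounds, except with probability $e^{-\Omega(n)}$, the first number is at least $\nu_F/4$ and the second is at most $2\nu_Fn^{-3}$. A union bound over the polynomially many triples $(F,v,t)$ gives (C2).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

\subsection{The lower bounds}

Let $q=1/3+\tau$ with $\tau>0$, and embed a trace greedily in $0101\cdots$. Under $\P$, the letters of $\x$ independently use $0$, $1$, or $2$ positions, with probabilities $q$, $p/2$, and $p/2$. The mean is $3p/2=1-3\tau/2$. By Hoeffding's inequality, more than $n$ positions are needed with probability at most $\exp(-\frac98\tau^2n)$. So with high probability the alternating string of length $n$ contains the first $\lceil e^{\tau^2n}\rceil$ traces and differs from $\x$. This proves (ii).

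For (iii), let $r=\lfloor\log_2(n/\log^2n)\rfloor$. Among $\lfloor n/r\rfloor$ disjoint intervals of length $r$, with high probability there is one on which $\x$ is constant. Remove one letter from this interval. The resulting string has length $n-1$ and contains every trace that does not retain the whole interval. Hence $\P_\x(T\le N)\le Np^r$, and $p^{-r}=n^{\gamma(q)-o(1)}$.

\subsection{The upper bound and the algorithm}

For $q<1/3$ the deletion channel is a suitable cell law. Part (i) follows from Propositions \ref{prop:sound} and \ref{prop:complete} and the reduction in Section \ref{sec:problem}.

For rational $q$, the algorithm is as follows. It answers ``don't know'' if $n$ is below a fixed constant, or if a step fails or exceeds a fixed polynomial time limit.
\begin{enumerate}
\item Find a candidate using \cite[Theorem 1]{HPPZ}, as stated in the introduction.
\item Pad the candidate and the traces as in Section \ref{sec:problem}. Call the padded candidate $\widehat\x$.
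\item For each padded trace, sample $R_i$ uniformly among the sets $R$ for which $\widehat\x(R)$ equals that trace.
\item If $R_1,\dots,R_N$ certify $\widehat\x$, output the candidate.
\end{enumerate}

If the candidate is wrong, then the padded input is a competitor of $\widehat\x$ that contains every $\widehat\x(R_i)$. By Proposition \ref{prop:sound}, step 4 fails. Thus the algorithm has zero error.

Given a string and one of its traces, the retention set is uniform among the sets that produce this trace. So step 3, if run with the true padded string, would produce sets with the law required in Proposition \ref{prop:complete}. The candidate is correct with probability $1-o(1)$, and hence the algorithm succeeds with probability $1-o(1)$.

Step 3 uses the usual dynamic program for counting embeddings. Whether $t$ is fast for $v$ is decided exactly by summing over at most $2^{4b}=n^{O(1)}$ retention patterns. Regularity is decided, for each $I$ and $J$, by the dynamic program for the longest common subsequence, with matches of an index to itself forbidden. Since (C1) and (C2) consist of polynomially many conditions, the running time is polynomial. \qed

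\section{Proof of Theorem \ref{thm:sharp}}\label{sec:proof2}

\subsection{Small deletion probability}

We may assume $\eta<1$. In this subsection we take $\beta=6/\eps$, so that $b$ does not depend on $q$. Fast positions will not be used. Put
\[
L=\lceil(1+\eta/2)\log_2n\rceil,\qquad H=\lfloor\kappa L\rfloor,\qquad\Delta=\lfloor H/100\rfloor,
\]
where $\kappa\in(0,1/10)$ depends only on $\eta$. Note that $H\le M$.

Call $\x$ {\bf aperiodic} if no self-match with at least $L-4H$ elements has its domain and image inside a single interval of length $L$. By $(*)$, this fails with probability at most
\[
n\bigg(\sum_{i\le4H}\binom Li\bigg)^22^{-(L-4H)} .
\]
We fix $\kappa$ so small that this bound is $o(1)$.

Call $R$ {\bf dense} if it misses at most $\Delta$ elements of every interval in $[n]$ of length at most $5b$. Then $S$ fails to be dense with probability at most $n2^{5b}q^\Delta$. This is at most $n^{-2}$ when $q$ is small in terms of $\eta$. For dense $R$,
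\begin{equation}\label{eq:dense}
\text{every $R$-path in a word of length $s\le4b$ has span at most $s+\Delta$.}
\end{equation}

The next lemma shows that a break can be made slow at about the cost of retaining $L$ letters.

\begin{lemma}\label{lem:leak}
Let $\x$ be aperiodic, and let $v$ have length $\ell\in[2b,4b]$ and deficit at least $\theta$. For every $t\in[0,n]$,
\[
\P_\x\big(\rho^S_v(t)\le t+\ell-H\big)\ge\frac{p^L}{2L}.
\]
\end{lemma}

\begin{proof}
Let $t^*=t+\ell-H$. We may assume $t^*<n$. Extend $v$ by an infinite alternating tail. For $u\in[t,t^*]$, let $e_R(u)$ be the length of the shortest prefix that contains $\x(R\cap(t,u])$. Let
\[
f_R(u):=e_R(u)-|R\cap(t,u]|
\]
be the number of positions skipped by the greedy embedding. It is nondecreasing in $u$. We write $e$ and $f$ when $R=[n]$.

Let $E$ be the event that $S$ is dense and $f_S(t^*)>2H$. On $E$ we have $e_S(t^*)>\ell$, and so $\rho_v^S(t)<t^*$. Suppose for contradiction that $\P_\x(E)<p^L/(2L)$. Then the event $G$ that $S$ is dense and $f_S(t^*)\le2H$ has probability at least $1/2$.

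Let $u\in[t,t^*]$ be the largest index such that
\begin{equation}\label{eq:sync}
\P_\x\big(S\text{ is dense},\ e_S(u)=e(u)\big)\ge\frac1{2L}.
\end{equation}
It exists because $u=t$ qualifies. Put $u'=\min(u+L,t^*)$. On the event in \eqref{eq:sync}, the set $S'=S\cup(u,u']$ is dense and has $e_{S'}(u')=e(u')$. Therefore $f_{S'}(t^*)\ge f(u')$. If $f(u')>2H$, then conditioning on $S\supseteq(u,u']$ gives $\P_\x(E)\ge p^L/(2L)$. So $f(u')\le2H$.

If $u'=t^*$, it follows that $e(t+\ell-2H)\le\ell$. This would give $\df(v)\le2H<\theta$. Hence $u'=u+L<t^*$.

On $G$, consider the maps $e_S$ on $S\cap(u,u+L]$ and $e$ on $(u,u+L]$. Both send an index $i$ to a position in $[i-t-H,\,i-t+2H]$ that holds the letter $x_i$. Their images lie in one interval of length $L+3H$ and have sizes at least $L-H$ and $L$. So they share at least $L-4H$ positions. Composing one map with the inverse of the other, aperiodicity gives an index $i\in(u,u+L]$ with $e_S(i)=e(i)$. Since $\P_\x(G)\ge1/2$, one of these $L$ indices satisfies \eqref{eq:sync}. This contradicts the choice of $u$.
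\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
Take
\[
N=\lceil p^{-L}\log^3n\rceil=n^{(1+\eta/2)\gamma(q)+o(1)}
\]
retention sets $S_1,\dots,S_N$. For small $q$ we have $N\le n$. With high probability $\x$ is aperiodic, and all the sets are dense and, by Lemma \ref{lem:regular}, regular. There are polynomially many pairs $(v,t)$ as in Lemma \ref{lem:leak}. So with high probability, for each of them some $S_i$ satisfies
\begin{equation}\label{eq:leak}
\rho_v^{S_i}(t)\le t+|v|-H .
\end{equation}
Assume all of this, and let $\y$ be a competitor. Divide it into a maximal family of $r\ge1$ disjoint breaks and at most $r+1$ stretches without breaks. After a prefix $\y'$, let $z_-$ and $z_+$ be the minimum and maximum of $\rho^{S_i}_{\y'}(0)$ over $i$.

Across a stretch $W$, each of $z_\pm$ increases by at most $|W|+2\Delta$, by Lemma \ref{lem:stretch}(b) and \eqref{eq:dense}. Across a break $v$ of length $\ell$, each increases by at most $\ell+\Delta$. We claim that across a break one of them increases by at most $\ell-H/8$.

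If $z_+-z_-\le H/2$, apply \eqref{eq:leak} with $t=z_+$. The new minimum is at most $z_++\ell-H\le z_-+\ell-H/2$, as required.

Suppose instead that $z_+-z_->H/2$ and that both increase by more than $\ell-H/8$. Take a set attaining the old minimum, started from $z_-$. Take also a set attaining the new maximum, started from $z_+$. They give two paths in $v$ with spans between $\ell-H/8$ and $\ell+\Delta$. Each has at most $H/8+\Delta$ free positions. By Lemma \ref{lem:meet}, applied with $\ell+\Delta$, both send some index $i$ to the same position $s$. Then
\[
i-z_-\le s+\Delta,\qquad i-z_+\ge s-H/8-\Delta .
\]
Thus $z_+-z_-\le H/8+2\Delta<H/2$, a contradiction. This proves the claim.

At the end of $\y$ we obtain
\[
z_-+z_+\le2n-r(H/8-\Delta)+4\Delta(r+1)\le2n-r(H/8-9\Delta)<2n .
\]
So $z_-<n$, and some trace is not contained in $\y$. The reduction in Section \ref{sec:problem} completes the proof.
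\end{proof}

\subsection{Just above the threshold}

Let $q=1/3+\tau$ and $B=\lceil\tau^{-3/2}\rceil$. In this subsection $o_\tau(1)$ denotes a quantity that does not depend on $n$ and tends to $0$ with $\tau$. Let $w\in\{0,1\}^B$ be uniform, let $A\sim P$ be independent of $w$, and put
\[
Y=\alt(w(A)),\qquad\mu_w=\E[Y\mid w],\qquad K_w(\lambda)=\log\E\big[e^{\lambda(Y-\mu_w)}\mid w\big].
\]
All traces come from the same string, so the relevant variance is that of $Y$ given $w$.

\begin{lemma}\label{lem:cumulant}
We have $\E Y=(1-\frac32\tau)B+O(1)$, and $0\le K_w(\lambda)\le\lambda^2B/2$ for all $w$ and $\lambda$. Uniformly for $0<\lambda\le10\tau$,
\[
\E K_w(\lambda)=\Big(\frac{11}{36}+o_\tau(1)\Big)\lambda^2B,\qquad
\E K_w'(\lambda)=\Big(\frac{11}{18}+o_\tau(1)\Big)\lambda B .
\]
\end{lemma}

\begin{proof}
With $\xi_i=(-1)^{w_i}$,
\[
Y=\tfrac32|A|-\tfrac12\mathbf 1_{A\ne\emptyset}+\tfrac12\sum_{i<j\text{ consecutive in }A}\xi_i\xi_j .
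\]
The products $\xi_i\xi_j$ are centered and orthonormal. This gives the formula for $\E Y$. Conditioning on $A$, it also gives
\[
\Var Y=\big(\tfrac94pq+\tfrac14p\big)B+O(\sqrt B)=\big(\tfrac23+o_\tau(1)\big)B .
\]
Next, $\mu_w-\E Y=\frac12\sum_{i<j}p^2q^{j-i-1}\xi_i\xi_j$, so
\[
\Var\mu_w=\frac{p^4B}{4(1-q^2)}+O(1)=\big(\tfrac1{18}+o_\tau(1)\big)B .
\]
Subtracting, $\E\Var(Y\mid w)=(\frac{11}{18}+o_\tau(1))B$.

Adding or removing one element of $A$ changes $Y$ by at most $2$. The bounded differences estimate for moment generating functions \cite{McD} gives $K_w(\lambda)\le\lambda^2B/2$, and Jensen's inequality gives $K_w\ge0$. Thus, given $w$, the variable $(Y-\mu_w)/\sqrt B$ is subgaussian with an absolute constant. Its cumulant generating function then has a uniformly bounded third derivative on $[-1,1]$. Since $\lambda\sqrt B=O(\tau^{1/4})$, Taylor's theorem yields
\[
K_w(\lambda)=\tfrac12\lambda^2\Var(Y\mid w)+O(\lambda^3B^{3/2}),\qquad
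K_w'(\lambda)=\lambda\Var(Y\mid w)+O(\lambda^2B^{3/2}).
\]
Averaging over $w$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
For the lower bound, take $\lambda=\frac{27}{11}\tau$. Cut $\x$ into words $w_1,w_2,\dots$ of length $B$ and a remainder of length less than $B$. By \eqref{eq:additive} and Markov's inequality,
\[
\log\P_\x\big(\alt(\x(S))\ge n\big)\le-\lambda n+\sum_j\big(\lambda(\mu_{w_j}+1)+K_{w_j}(\lambda)\big)+O(B).
\]
By the law of large numbers and Lemma \ref{lem:cumulant}, the right side divided by $n$ converges in probability to
\[
-\tfrac32\lambda\tau+\big(\tfrac{11}{36}+o_\tau(1)\big)\lambda^2+O(\lambda/B)=-\big(\tfrac{81}{44}+o_\tau(1)\big)\tau^2 .
\]
The string $0101\cdots$ of length $n$ contains every $u$ with $\alt(u)<n$. A union bound over the traces proves the lower bound.

For the upper bound, we pass to the padded problem of Section \ref{sec:problem}. Fix $\zeta\in(0,1)$, let $\lambda=(1+\zeta)\frac{27}{11}\tau$, and define a cell law by
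\[
Q_w(A)=P(A)\exp\big(\lambda(\alt(w(A))-\mu_w)-K_w(\lambda)\big).
\]
By Lemma \ref{lem:cumulant},
\begin{align*}
m&=\frac{\E Y+\E K_w'(\lambda)}B=1+\big(\tfrac32\zeta+o_\tau(1)\big)\tau,\\
\chi&=\max_w\frac{K_w(2\lambda)-2K_w(\lambda)}B\le2\lambda^2 .
\end{align*}
So this cell law is suitable when $\tau$ is small in terms of $\zeta$. Under $\Q$, the quantity $\log(\Q_\x(S)/\P_\x(S))$ is a sum of $n/B$ bounded i.i.d.\ terms. Its mean is $hn$, where
\[
h=\frac{\E[\lambda K_w'(\lambda)-K_w(\lambda)]}B=\big((1+\zeta)^2\tfrac{81}{44}+o_\tau(1)\big)\tau^2 .
\]
Put $h'=h+\zeta\tau^2$, and call $S$ \emph{typical} if $\Q_\x(S)\le e^{h'n}\P_\x(S)$. By Hoeffding's inequality, $S$ is typical except with exponentially small $\Q$-probability.

Let $N=n^C$ be as in Proposition \ref{prop:complete}. For all but a fraction $o(1)$ of the strings $\x$, with probability at least $1/2$, a list of $N$ samples from $\Q_\x$ certifies $\x$ and consists of typical sets. Fix such an $\x$ and a competitor $\y$. By Proposition \ref{prop:sound} and a union bound over the list,
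\[
\Q_\x\big(S\text{ is typical},\ \x(S)\not\preceq\y\big)\ge\frac1{2N}.
\]
It follows that
\[
\P_\x\big(\x(S)\not\preceq\y\big)\ge\frac{e^{-h'n}}{2N}.
\]
Hence $\lceil2nNe^{h'n}\rceil$ ordinary traces rule out all competitors, except with probability at most $2^ne^{-n}$. With high probability, then, $\log T\le h'n+o(n)$. Choosing first $\zeta$ and then $\tau_0$ small in terms of $\eta$ completes the proof.
\end{proof}

\end{document}
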